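# Penalty Betting Mechanisms for Repeated Allocation under Unknown Present Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A no-show penalty can make a present-biased agent use a reserved resource exactly when she should. The right penalty, however, depends on a bias that the planner does not know and the agent may underestimate. We show that repetition overcomes this obstacle.

We consider $n$ risk-neutral agents who share $m$ resources for $T$ rounds, with all payments made at the end. Each agent has a fixed type: an arbitrary distribution of i.i.d. costs, a bounded benefit, a bias that is nondecreasing in the cost and bounded at the efficient cutoff, and a belief that does not overstate the bias. We give a prior-free mechanism in which truthful reporting is an exact dominant strategy and every agent expects non-negative utility. Its truthful equilibrium is within $O(nT^{5/6}\log^2T)$ of first-best welfare, and any deficit is at most of this order.

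We also prove limits for dominant strategy mechanisms that observe only initial reports and attendance. The worst-case loss is $\Omega(\sqrt T)$. Requiring both voluntary participation and no deficit can force zero welfare at every horizon. If the loss and the deficit are both sublinear, some naive agents end up with negative utility.

## 1 Introduction

A member of a cycling studio holds a bike in the Friday class for a whole season, and misses four classes in ten. Perhaps her job is unpredictable and every absence is the right decision. Perhaps she is free on most of those evenings, and the effort just looms larger on Friday than it did on Monday. A no-show penalty destroys value in the first case and creates value in the second. The studio does not know which case it faces, and the member may not know either.

Ma, Meir, Parkes and Wu-Yan [16], building on [17], formalized this combination of scarcity, uncertainty and present bias. Their objective is social welfare. They prove that their two-bid mechanism has dominant strategies, and compare it with the first best by simulation. They give no welfare guarantee. Indeed, they exhibit an instance with zero welfare, because a naive agent's bid does not reflect her true bias. They close by asking how uncertainty can be told apart from bias, and what can be done with more periods.

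One might hope to measure the bias early in the season and then set the right penalty. But the agent knows that her attendance today determines her terms tomorrow. A naive agent sees any correction as a burden, and if she is compensated for it, others will imitate her to collect the compensation. This paper asks whether the first best can nevertheless be approached in dominant strategies.

### 1.1 Our results

We study a repeated version of the model of [16]. Types stay fixed, costs are drawn afresh in each round, and benefits and the required penalties have a known bound. Bias is described by a monotone function, with quasi-hyperbolic discounting as a special case. Agents may be sophisticated, naive or anywhere in between. All money is settled at the end of the season, so nothing relies on impatience over money, which experiments find to be weak [3].

Our main result (Theorem 1) is that the *penalty betting mechanism* is dominant strategy truthful, satisfies voluntary participation, and loses only $O(nT^{5/6}\log^2T)$ welfare in its truthful equilibrium. Any deficit is at most of the same order. The mechanism rests on three ideas.

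* **Betting on the bias.** An extra reward for attending is worth more to a present-biased agent than it costs the planner, even if she is sophisticated. The planner sells her such rewards at her own reported valuation. It stakes a small fraction of an account that starts almost empty. When the bias matters, the account grows until it can finance an almost efficient penalty.
* **Noisy records.** A time-inconsistent agent can gain when her future payoffs are lowered, so she might misreport in order to use the account as a commitment device. Adding noise to the attendance record removes this possibility. No misreport then gains more than the account's initial balance.
* **One scoring round.** A single suitably corrected round cancels the remaining gain, which makes truthfulness exact.

Theorem 2 shows that the mechanism's main drawbacks are unavoidable in this model. A loss of $\Omega(\sqrt T)$ is necessary. Some subsidy is also necessary: with voluntary participation and no deficit, a fixed sophisticated type generates zero welfare at every horizon. Finally, some naive agents must pay more for being corrected than they gain from it.

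### 1.2 Related Work

We use the standard models of present bias and partial naivete [15, 19]. When the agent's type is known, a two-part tariff can restore efficient use [7]. Galperti [9] shows that private information about time inconsistency can force inefficient commitment devices. In a competitive credit market, Gottlieb and Zhang [10] show that the loss from present bias vanishes over long horizons when firms know the bias, but not when they do not. Albers and Kraft [2] bound the cost of an unknown bias in task graphs. We know of no earlier mechanism that approaches the first best with end-of-season payments when the cost distribution, the bias and the degree of naivete are all unknown.

Contracts that profit from an agent's mistaken forecasts appear in [8, 12], and Yu [23] uses time inconsistency to relax incentive constraints in retirement policy. Ahn, Zhang and Zhang [1] use many-stage lotteries to relax the constraints of a non-expected-utility buyer. Our bets are similar in spirit, but they also work against agents whose forecasts are correct.

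Harris and Laibson [11] show that noise can regularize the behavior of a sophisticated agent, and that her value function can equal that of a time-consistent one. Lemma 6 is an elementary equivalence of this kind. See also [5, 13] on how uncertainty masks present bias.

Several tools are borrowed. The records are a form of randomized response [22], used much as artificial viscosity is used to make a difference scheme monotone [6]. The account follows proportional betting [14, 20]. The scoring round modifies the quadratic scoring rule [21]. Combining an almost truthful mechanism with a strictly truthful one follows [18], and report-independent exploration is familiar from truthful bandit mechanisms [4].

## 2 Preliminaries

There are $n$ agents, $m\le n$ identical resources and $T$ rounds. We omit the agent's index when discussing one agent.

Using a resource gives a delayed benefit $w$ at an immediate cost $c\in[0,\infty]$. Costs are independent across rounds and agents, and an agent's costs have a common distribution $F$. A cost of $\infty$ means that she cannot attend. She is risk neutral, and her utility is the sum of $w-c$ over her uses, minus her payment.

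At the moment of decision she treats the cost $c$ as $g(c)=c+d(c)$, where the *bias* $d\ge0$ is nondecreasing. She believes that in later rounds she will treat it as $\tilde g(c)=c+\tilde d(c)$, where $\tilde d$ is measurable and $0\le\tilde d\le d$. She is *rational* if $d=0$, *sophisticated* if $\tilde d=d$, and *naive* if $\tilde d=0\ne d$.

Her *type* is $(F,w,d,\tilde d)$, and her private information at the start is $(F,w,\tilde d)$. The planner knows only an upper bound on $w$ and $d(w)$, which we normalize to $1$. We write
$$G=\mathbb E[(w-c)^+],\qquad q^*=\mathbb P[c\le w],\qquad z^*=d(w).$$
An attendance reward of $z^*$ induces efficient use, which has probability $q^*$ and yields welfare $G$ per round.

**Example 1 (Quasi-hyperbolic model).** An agent discounts everything except today's cost by $\beta$, including her bill at the end of the season. She believes that she will later use $\tilde\beta\ge\beta$. Then $g(c)=c/\beta$ and $\tilde g(c)=c/\tilde\beta$.

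**Example 2 (Two-period model).** With $T=1$, $d\equiv(1-\beta)w$ and $\tilde d\equiv(1-\tilde\beta)w$, we recover the model of [16] with immediate value $-c$. We do not impose their assumptions (A1)–(A3).

### 2.1 Season Mechanisms

A *season mechanism* has the following timeline.

* *Before round 1,* each agent sends a report from an arbitrary message space and is assigned a *contract*.
* *In each round,* her contract decides whether to offer her a resource, and may send her a message. At most $m$ agents receive offers. An agent with an offer learns her cost and chooses $a=1$ (use) or $a=0$ (no-show).
* *After round $T$,* her contract charges a bounded, possibly negative, bill.

A contract may randomize, and may depend on its own past messages and on the agent's past choices.

Behavior follows from backward induction. The *subjective value* at a history is the utility that the agent expects from then on, given her belief $\tilde d$. Suppose she has an offer, and her subjective values after the two choices are $V^1$ and $V^0$. We call $z=V^1-V^0$ the *effective reward*. She uses the resource if and only if $g(c)\le w+z$, but she predicts beforehand that she will do so if and only if $\tilde g(c)\le w+z$. Her subjective value before learning $c$ is therefore $V^0+H(z)$, where
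$$H(z)=\mathbb E\big[(w+z-c)\,\mathbf 1\{\tilde g(c)\le w+z\}\big].\tag{1}$$
Since $\tilde g(c)\ge c\ge0$, the function $H$ is nondecreasing and $0\le H(z)\le(1+z)^+$. A reward $z$ for attending is equivalent to a no-show penalty $z$ together with a lump sum.

**Definition 1 (Dominant strategy equilibrium).** A mechanism has a DSE if, for each $(F,w,\tilde d)$, some report maximizes the agent's subjective value whatever the others report.

**Definition 2 (Voluntary participation and no deficit).** A DSE satisfies VP if this maximal value is always non-negative. It satisfies ND if expected revenue is non-negative for every type profile.

**Definition 3 (Regret).** Let $G_{(1)}\ge\dots\ge G_{(n)}$ be the agents' values of $G$, and set $G_{(n+1)}=0$. The *first best* is $T\sum_{i\le m}G_{(i)}$. *Welfare* is the actual expected sum of $w-c$ over all uses. *Regret* is the first best minus welfare.

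No procedure that makes offers before the costs are drawn can exceed the first best.

## 3 The Penalty Betting Mechanism

Fix a smooth probability density $\varphi$ supported on $[1,2]$, and let $C_0=10+8\|\varphi'\|_1+4\|\varphi''\|_1$. Set
$$\delta=\frac1{\lceil T^{1/6}\rceil},\qquad K=\frac{C_0}{\delta},\qquad \eta=\frac{\delta}{16K^2},\qquad \epsilon=e^{-\ln^2T},$$
$$L=(1+1/\delta)\lceil\delta^{-4}\ln^2T\rceil,\qquad T'=T-\lceil n/m\rceil(2L+1).$$
If $T$ is below a suitable absolute constant, or if $T'\le0$, the mechanism makes no offers and charges nothing. Otherwise we may assume that $T$ is large. A quantity is *negligible* if it is $T^{-\omega(1)}$, uniformly over types and reports.

Let $\xi\in[\delta,2\delta]$ have density $\varphi_\delta(x)=\varphi(x/\delta)/\delta$, and define $h(z)=\mathbb E[H(z+\xi)]$.

A *noisy offer with reward $z$* works as follows. The planner draws a fresh $\xi$ and announces $z$ and $\xi$. After the agent chooses $a$, the planner draws and announces a *record* $r\in\{-K,K\}$ with mean $a$. It credits $zr+\xi a$ to her bill. Later rounds will depend on $r$, but not otherwise on $a$ or $\xi$.

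**Definition 4 (Penalty betting mechanism).** Each agent reports a triple $(F,w,\tilde d)$ that is consistent with some type. Hats denote quantities computed from her report.

* *Allocation rule.* Her index is $I=\max\{\hat h(0),\hat G-4\delta\}$. The $m$ agents with the highest indices are *winners*, with ties broken by a fixed priority. Her price $P$ is the $m$-th highest index among the others, or $0$ if $n=m$. A winner is *subsidized* if $\hat h(0)<P$.

* *Schedule.* All agents, in fixed groups of at most $m$, go through a scoring round (defined below) and then stages 1 and 2. The winners go through stage 3 in the last $T'$ rounds.

* *Offers.* In round $t$ of a stage, the agent receives a noisy offer with reward $z_t=b_t+s_t$, as in the table. The *cap* $\bar s$ is the smallest grid point whose average record in stage 1 is at least $\hat q^*-\delta$, or $0$ if there is none.

| Stage | Rounds | Base reward $b_t$ | Stake $s_t$ |
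|---|---|---|---|
| 1 | $L$ | each point of the grid $\{0,\delta,\dots,1\}$ equally often, in a fixed order | $0$ |
| 2 | $L$ | independent and uniform on $[-\delta,1]$ | $\min\{\delta,\bar s,\eta M_t\}$ |
| 3 | $T'$ | $0$ | $\min\{\bar s,\eta M_t\}$ |

* *Payment rule.* With each offer she is charged a fee $f_t=\hat h(z_t)-\hat h(b_t)$. In stage 3 she is also charged $P$. The planner tracks its net gain from the stakes in her *account*, which starts at $\epsilon$ and evolves by
$$M_{t+1}=M_t+f_t-s_tr_t.$$

* *Subsidized winners.* In stage 3, a subsidized winner receives an offer only if $M_t\ge1/\eta$, and her fee is instead $f_t=\hat h(z_t)-P$. Without an offer, she pays nothing and her account does not move.

* *Scoring round.* Let $\hat Q$ be the law of stages 1–3 if each record were drawn with mean $\hat h'(z_t)$. Define
$$k(x)=\sum_t\big[\varphi_\delta(x-z_t)-\varphi_\delta(x-b_t)\big],\qquad \nu(x)=\mathbb E_{\hat Q}[k(x)].$$
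The sum runs over her offers in these stages, and the second term is omitted for a subsidized winner's offers in stage 3. The planner draws $x\in[0,2]$ from the sub-probability density $(1+\hat H(x))/8-\nu(x)$, and offers a resource with a plain reward $x$ for attending. With the remaining probability it makes no offer. In either case it charges $\int_0^2(\hat H^2/16-\nu\hat H)$. Nothing later depends on this round.

All base and total rewards in stages 1–3 lie in $Z=[-\delta,1+\delta]$, so $k$ and $\nu$ are supported on $[0,2]$. The next two lemmas show, among other things, that the mechanism is well defined.

The first explains the role of noise. A noisy offer is valued as an *average* of its continuation payoffs, so lowering those payoffs never helps the agent. We write $\mathbb E_\lambda$ for the expectation over $r\in\{-K,K\}$ with mean $\lambda$.

**Lemma 1.** *For every type:*

(i) *$|h''|\le K/\delta$ on $(-\infty,2]$, and every chord of $h$ with an endpoint in $Z$ has slope in $[0,K/2]$.*

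(ii) *Suppose that the agent's subjective payoff after her choice in a noisy offer, apart from $\xi a$, is $zr+D(r)$ for some $z\in Z$. Let $j=(D(K)-D(-K))/(2K)$. Then her effective reward is $z+j+\xi$, and her subjective value before $\xi$ is drawn is*
$$h(z)+\mathbb E_\lambda[D(r)].$$
*Here $\lambda\in[0,K/2]$ is the slope of $h$ between $z$ and $z+j$, or $h'(z)$ if $j=0$.*

*Proof.* For (i), $h(z)=\int H(x)\varphi_\delta(x-z)\,dx$ is nondecreasing, and $H\le4$ on $(-\infty,3]$. On $(-\infty,2]$ this gives $h'\le4\|\varphi'\|_1/\delta\le K/2$ and $|h''|\le4\|\varphi''\|_1/\delta^2\le K/\delta$. A chord from $z\in Z$ to $z'>2$ has slope at most $(1+z'+2\delta)/(z'-1-\delta)\le5\le K/2$.

For (ii), write $D(r)=\bar D+jr$. Including $\xi a$, her expected payoff after choosing $a$ is $\bar D+(z+j+\xi)a$. By (1), her value is $\bar D+h(z+j)=h(z)+\bar D+\lambda j$. ∎

By Lemma 1(i), an ordinary fee satisfies $0\le f_t\le Ks_t/2$. A subsidized fee satisfies $|f_t|\le3$, and is charged only when $\eta M_t\ge1$. Hence, on every path and for every report,
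$$|M_{t+1}-M_t|\le2K\min\{1,\eta M_t\}\le M_t/2.\tag{2}$$
In particular, the account always stays positive.

**Lemma 2.** *For every report and price, $\mathbb E_{\hat Q}\|k\|_\infty\le\epsilon^{1/3}$. Hence $\|\nu\|_\infty\le\epsilon^{1/3}$.*

*Proof.* While $M_t\le\sqrt\epsilon$, no subsidized offer is made. Under $\hat Q$, the conditional mean of $M_{t+1}-M_t$ at an offer is then
$$\hat h(z_t)-\hat h(b_t)-s_t\hat h'(z_t)\le(K/\delta)s_t^2\le(K/\delta)\eta^2\sqrt\epsilon\,M_t\le M_t/T.$$
Stop the account when it first exceeds $\sqrt\epsilon$. Its final expectation is at most $(1+1/T)^T\epsilon\le3\epsilon$, so it is stopped with probability at most $3\sqrt\epsilon$.

If it is not stopped, all stakes are at most $\sqrt\epsilon$, and $\|k\|_\infty\le T\|\varphi_\delta'\|_\infty\sqrt\epsilon$. In every case $\|k\|_\infty\le T\|\varphi_\delta\|_\infty$. The expectation is therefore at most $\sqrt\epsilon$ times a polynomial in $T$. ∎

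Since $\int_0^2(1+\hat H)\le6$, the density in the scoring round is non-negative and has mass at most $1$.

We now compare reports. Let $V$ be the agent's subjective value for stages 1–3, and define the benchmark
$$B=\sum_{t\text{ in stages }1,2}\mathbb E[h(b_t)]+T'\,(h(0)-P)^+.$$
The benchmark uses her true $h$ and does not depend on her report. Let $\Delta=H-\hat H$, and let $\rho$ be the norm of $\Delta$ in $L^2[0,2]$. From now on, integrals without limits are over $[0,2]$.

**Lemma 3.** *For every type and price:*

(i) *If the report is truthful, then $V=B$, and the effective reward of each noisy offer is $z_t+\xi_t$.*

(ii) *For every report, $V\le B+\epsilon$.*

(iii) *If $\rho\le T^{-4}$, then $V\le B+\int\nu\Delta+\rho^2/32$.*

*Proof.* Let $V_t$ be her subjective value from round $t$ on, excluding earlier charges and credits. Let $B_t$ be the part of $B$ from round $t$ on.

For (i), we show $V_t=B_t$ at every history, by backward induction. If $V_{t+1}$ is constant, then $j=0$ in Lemma 1(ii), so the effective reward is $z_t+\xi_t$. An offer in stage 1 or 2 then adds $h(z_t)-f_t=h(b_t)$ to her value. A round of stage 3 adds $h(0)-P\ge0$ for an unsubsidized winner. It adds $0$ for a subsidized winner or a loser, and both of these have $h(0)\le P$.

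For (ii), we show $V_t\le B_t+M_t$. This holds at the end because the account is positive, and it is preserved in rounds without an offer. In a round with an offer, leaving aside $\xi_ta_t$ and the charge $P$, her payoff after the choice is
$$z_tr_t-f_t+V_{t+1}=b_tr_t+\big[M_t-M_{t+1}+V_{t+1}\big].$$
The bracket is at most $M_t+B_{t+1}$ for both records. Lemma 1(ii) with $z=b_t$ bounds her value by $h(b_t)+M_t+B_{t+1}$, less $P$ in stage 3. Averaging over $b_t$ completes the induction.

For (iii), define $B'$ from $B$ by replacing $(h(0)-P)^+$ with $h(0)-P$ if her report makes her an unsubsidized winner, and with $0$ otherwise. Then $B'\le B$. Put $D_t=V_t-B_t'$. In a round with an offer, Lemma 1(ii) with $z=z_t$ gives
$$D_t=\mathbb E_{b_t}\big[\gamma_t+\mathbb E_{\lambda_t}[D_{t+1}]\big],\qquad \gamma_t=(h-\hat h)(z_t)-(h-\hat h)(b_t),$$
where the second term of $\gamma_t$ is omitted for subsidized offers. Without an offer, $D_t=D_{t+1}$. Let $Q$ be the law of stages 1–3 when the records have means $\lambda_t$. Unrolling the recursion,
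$$V-B'=\mathbb E_Q\Big[\sum_t\gamma_t\Big]=\mathbb E_Q\Big[\int k\Delta\Big].\tag{3}$$

It remains to compare $Q$ with $\hat Q$. By Cauchy–Schwarz, $|h-\hat h|$ and $|h'-\hat h'|$ are at most $T\rho$ on $Z$. Hence $|D_t|\le2T^2\rho$ at every history, and the shift $j_t$ in Lemma 1(ii) satisfies $|j_t|\le2T^2\rho/K$. By Lemma 1(i),
$$|\lambda_t-\hat h'(z_t)|\le(K/\delta)|j_t|+T\rho\le T^3\rho.$$
Under $\hat Q$, each value of a record has conditional probability at least $1/4$. The likelihood ratio of each record is therefore within $T^3\rho$ of $1$. Since $T^4\rho\le1$, it follows that $|dQ/d\hat Q-1|\le2T^4\rho$.

Finally, $|\int k\Delta|\le\sqrt2\rho\|k\|_\infty$. By Lemma 2, the right side of (3) differs from $\int\nu\Delta$ by at most $2\sqrt2\,T^4\epsilon^{1/3}\rho^2\le\rho^2/32$. ∎

We turn to the actual behavior of a truthful agent. By Lemma 3(i), her attendance probability and welfare at a noisy offer with reward $z$ are
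$$q(z)=\mathbb P[g(c)\le w+z+\xi],\qquad W(z)=\mathbb E\big[(w-c)\mathbf 1\{g(c)\le w+z+\xi\}\big].$$
The expected gain of the account from an ordinary offer is
$$\pi(b,s)=h(b+s)-h(b)-s\,q(b+s).$$
Let $\ell=\mathbb E[(w-c)^+\mathbf 1\{\tilde g(c)>w+\xi\}]$ be the welfare that she herself expects to forgo at reward $0$. The next lemma says that stakes up to $z^*$ are favorable bets, and relates their return to the welfare being lost.

**Lemma 4.** *Let $0\le s\le z^*$ and $b\in[-\delta,1]$.*

(i) *$G-\ell\le h(0)\le G-\ell+2\delta$, and $h(s)\ge W(s)+sq(s)$.*

(ii) *$\pi(b,s)\ge0$. If $s>0$, then $G-W(s)\le2\delta+\ell+\pi(0,s)/s$.*

(iii) *If $s\le\delta$ and $b$ is uniform on $[-\delta,1]$, then $\mathbb E[\pi(b,s)]\ge s\ell/2$.*

(iv) *If $q(s)\ge q^*-2\delta$, then $W(s)\ge G-3\delta$.*

*Proof.* For (i), on the event $\tilde g(c)\le w+\xi$ we have $(w-c)^+\le w+\xi-c\le(w-c)^++2\delta$. This gives the bounds on $h(0)$. The integrand of $h(s)$ is non-negative, so restricting it to the smaller event $g(c)\le w+s+\xi$ gives the last claim.

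For (ii), let $y=w+b+\xi\ge w$. Then $\pi(b,s)=\mathbb E[\iota]$, where
$$\iota=\begin{cases}s\,\mathbf 1\{g(c)>y+s\}&\text{if }\tilde g(c)\le y,\\ y-c+s\,\mathbf 1\{g(c)>y+s\}&\text{if }y<\tilde g(c)\le y+s,\\ 0&\text{otherwise.}\end{cases}$$
In the middle case, $\iota\ge(w-c)^+$. This is clear if $c\le y$. If $c>y$, then $g(c)\ge c+z^*>y+s$, so $\iota=y+s-c\ge0$. Therefore
$$\pi(b,s)\ge s\,\mathbb P[\tilde g(c)\le y,\ g(c)>y+s]+\mathbb E\big[(w-c)^+\mathbf 1\{y<\tilde g(c)\le y+s\}\big]\ge0.\tag{4}$$

The loss $G-W(s)$ comes from uses with $c>w$ and from no-shows with $c\le w$. A use with $c>w$ requires $c+z^*\le w+s+\xi$, so it loses at most $2\delta$. No-shows with $\tilde g(c)>w+\xi$ lose at most $\ell$ in expectation. The other no-shows lose at most $1$ each, and by (4) they have probability at most $\pi(0,s)/s$.

For (iii), fix $c\le w$ and $\xi$ with $\tilde g(c)>w+\xi$. The number $u=\tilde g(c)-w-\xi$ lies in $(0,1]$, because $\tilde g(c)\le g(w)\le w+1$. The last event in (4) occurs when $b\in[u-s,u)$, which has probability $s/(1+\delta)\ge s/2$.

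For (iv), suppose first that $s+2\delta\ge z^*$. A no-show with $c\le w$ has $c+z^*\ge g(c)>w+z^*-\delta$, so it loses less than $\delta$. Together with the uses, the loss is at most $3\delta$. If instead $s+2\delta<z^*$, every use has $c<w$. The loss is then at most $q^*-q(s)\le2\delta$. ∎

**Lemma 5.** *A truthful winner generates expected welfare at least $T'G-O(\delta T)$ in stage 3. Except with negligible probability, she receives an offer in every round of that stage.*

*Proof.* Each grid point is tried at least $\delta^{-4}\ln^2T$ times in stage 1. By Hoeffding's inequality, except with negligible probability, the average record at every grid point $z$ is within $\delta$ of $q(z)$. Condition on such an outcome of stage 1. The loss in any round is $O(1)$, so events of negligible probability may be ignored.

The largest grid point $z\le z^*$ has $z+\xi\ge z^*$, and so $q(z)\ge q^*$. Hence $\bar s\le z^*$ and $q(\bar s)\ge q^*-2\delta$. By Lemma 4(iv),
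$$W(\bar s)\ge G-3\delta.\tag{5}$$

*Case 1: $h(0)\ge G-4\delta$.* Here $I=h(0)$, so she is not subsidized and always receives an offer. Lemma 4(i) gives $\ell\le6\delta$.

By (2) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, in stages 2 and 3 the conditional mean of $\ln M_{t+1}-\ln M_t$ is at least
$$\pi(b_t,s_t)/M_t-4K^2\eta^2=\pi(b_t,s_t)/M_t-\eta\delta/4.$$
Every $\pi(b_t,s_t)$ is non-negative. Let $\mathcal U$ be the set of rounds of stage 3 with $s_t<\bar s$, in which $s_t=\eta M_t$. The account never exceeds $\epsilon+2KT$, so summing over rounds gives
$$\mathbb E\Big[\sum_{t\in\mathcal U}\frac{\pi(0,s_t)}{s_t}\Big]\le\frac1\eta\ln\frac{\epsilon+2KT}{\epsilon}+\frac{\delta T}4=O(\delta T).$$
By Lemma 4(ii), a round in $\mathcal U$ loses at most $8\delta+\pi(0,s_t)/s_t$. By (5), any other round loses at most $3\delta$.

*Case 2: $h(0)<G-4\delta$.* Here $\ell>4\delta$ and $I=G-4\delta$. Also $\bar s\ge\delta$, since $\bar s=0$ would give $h(0)\ge W(0)\ge G-3\delta$. The stake in stage 2 is therefore $s(M_t)$, where $s(x)=\min\{\delta,\eta x\}$.

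Let $e_t=(M_{t+1}-M_t)/s_t$. In stage 2 we have $|e_t|\le2K$, and by Lemma 4(iii) the conditional mean of $e_t$ is at least $2\delta$. Define $\Psi(M)=\int_\epsilon^M dx/s(x)$. Because $s(\cdot)$ is $\eta$-Lipschitz, $|1/s(x)-1/s_t|\le2\eta|e_t|/s_t$ for $x$ between $M_t$ and $M_{t+1}$. Thus
$$\Psi(M_{t+1})-\Psi(M_t)\ge e_t-2\eta e_t^2\ge e_t-\delta/2.$$
By the Azuma–Hoeffding inequality, stage 2 ends with $\Psi(M)\ge\delta L$, except with the negligible probability $\exp(-L\delta^2/(32K^2))$. On the other hand,
$$\Psi(M)\le\frac1\eta\ln\frac{\delta}{\eta\epsilon}+\frac M\delta.$$
The first term is $O(\delta^{-3}\ln^2T)=o(\delta L)$. So stage 2 ends with $M\ge\delta^2L/2$, and moreover $\delta^2L/4\ge1/\eta$.

In stage 3, as long as $M_t\ge1/\eta$, she receives an offer with stake $\bar s$. By Lemma 4(i) and (5), the account then has drift
$$h(\bar s)-\max\{h(0),P\}-\bar s\,q(\bar s)\ge W(\bar s)-I\ge\delta.$$
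Its increments lie in $[-2K,2K]$. By Hoeffding's lemma, $\exp(-\delta M_t/(2K^2))$ is a supermartingale until $M_t$ falls below $1/\eta$. Such a fall requires a drop of at least $\delta^2L/4$, so its probability is at most $\exp(-\delta^3L/(8K^2))$, which is negligible. The claim now follows from (5). ∎

These lemmas combine to give the main theorem.

**Theorem 1.** *For all $n\ge m\ge1$ and $T\ge2$, and for all types of Section 2, truthful reporting is a dominant strategy in the penalty betting mechanism and satisfies voluntary participation. In the truthful equilibrium,*
$$\text{regret}=O(nT^{5/6}\log^2T),\qquad \text{revenue}\ge mT\,G_{(m+1)}-O(nT^{5/6}\log^2T),$$
*with absolute constants. In particular, a fixed type profile with $G_{(m+1)}>0$ produces no deficit once $T$ is large.*

*Proof.* If the mechanism makes no offers, then $mT=O(nL)$ and there is nothing more to prove. Assume otherwise.

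*Incentives.* Fix the reports of the others, and hence $P$. The agent's subjective value for the scoring round is
$$\int\Big(\frac{1+\hat H}8-\nu\Big)H-\int\Big(\frac{\hat H^2}{16}-\nu\hat H\Big)=\sigma-\frac{\rho^2}{16}-\int\nu\Delta,$$
where $\sigma=\int(H/8+H^2/16)$ does not depend on her report. By Lemma 3(i), the truth gives her $\sigma+B\ge0$ in total.

A report with $\rho\le T^{-4}$ gives at most $\sigma+B-\rho^2/32$, by Lemma 3(iii). A report with $\rho>T^{-4}$ gives at most
$$\sigma+B+\epsilon+\sqrt2\,\epsilon^{1/3}\rho-\rho^2/16<\sigma+B,$$
by Lemmas 2 and 3(ii).

*Welfare.* Before stage 3 the effective rewards are at most $2$, so every use has value at least $-2$. Those rounds therefore contribute $O(nL)$ to the regret. By Lemma 4(i), $G-4\delta\le I\le G+2\delta$. The winners' values of $G$ thus sum to at least $\sum_{i\le m}G_{(i)}-6m\delta$. With Lemma 5, the regret is $O(nL+m\delta T)$.

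*Revenue.* An agent's fees, net of the credits $s_tr_t$, equal the total change in her account, which exceeds $-\epsilon$. The scoring round and the credits $b_tr_t+\xi_ta_t$ cost the planner $O(L+\delta T)$ per agent in expectation. Each winner has $P\ge G_{(m+1)}-4\delta$. By Lemma 5, she pays it in all $T'$ rounds except with negligible probability. Since $m(T-T')=O(nL)$, the bound follows. ∎

### 3.1 Discussion

The proof uses two different laws for the same account. Under the agent's actual behavior, the account grows quickly whenever she expects her bias to be costly. But she evaluates small changes to her contract using $\hat Q$, under which the account almost certainly stays negligible. The two laws can differ even for a sophisticated agent. The slope $h'$ measures both the money that a reward pays her and the improvement in her decisions, while $q$ measures only the money.

Truthfulness is strictly better than any report with $\rho>0$. Agents with the same $H$ rank all contracts identically, so some ties remain in every season mechanism. Our welfare guarantee assumes that these ties are broken in favor of the truth.

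The theorem is a possibility result, not a practical proposal. Its constants are large, and single payments can be of order $T^{1/6}$, so risk neutrality matters. As in [16], VP refers to the agent's own forecast.

## 4 Impossibility Results

Our lower bounds come from a sophisticated agent who values every contract exactly as a rational agent does.

**Lemma 6.** *Suppose that a sophisticated agent's cost is continuously distributed on $[\underline c,\infty)$, that $g$ is continuous, and that $\mathbb E[c\mid c>x]=g(x)$ for all $x\ge\underline c$. Then $H(z)=(w+z-\mathbb E[c])^+$. In every contract, she has the same subjective values and effective rewards as a rational agent with benefit $w$ and sure cost $\mathbb E[c]$.*

*Proof.* Let $y=w+z$, and note that $\mathbb E[c]=g(\underline c)$. If $y<g(\underline c)$, then $H(z)=0$. Otherwise $y=g(x)$ for some $x\ge\underline c$, and
$$H(z)=\mathbb E[y-c]-\mathbb E[(y-c)\mathbf 1\{c>x\}]=y-\mathbb E[c].$$
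The backward induction of Section 2.1 depends on the agent only through $H$. ∎

**Example 3.** Let $w=1$ and $g(c)=2c$, which is Example 1 with $\beta=1/2$. The Pareto distribution $F_0$, with $\mathbb P[c>x]=(5/(8x))^2$ for $x\ge5/8$, satisfies Lemma 6 and has mean $5/4$. This agent has $G=9/64$. Yet she values contracts like a rational agent whose cost always exceeds her benefit.

**Theorem 2.** *Let $n=m=1$, and fix any $T$ and any season mechanism with a DSE. Let $R$ be its worst-case regret over all types, and let $\Gamma\ge0$ bound its expected deficit for all types.*

(i) *$R\ge\sqrt T/200$.*

(ii) *The sophisticated agent of Example 3 has expected utility at most $\Gamma$. If the mechanism satisfies VP and ND, she almost surely never uses the resource.*

(iii) *Some naive agent has actual expected utility at most $-T/8+3R+\Gamma$.*

*Proof.* Consider three types with $w=1$. Each has cost $0$ with probability $\omega$, a *positive finite* cost with probability $p$, and cost $\infty$ otherwise. They differ as follows.

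* $\mathsf S$ is sophisticated with $g(c)=2c$, and her positive finite cost is drawn from $F_0$.
* $\mathsf A$ is rational, and her positive finite cost is $5/4$.
* $\mathsf A'$ is rational, and her positive finite cost is $9/8$.

By Lemma 6, $\mathsf S$ and $\mathsf A$ both have $H(z)=\omega(1+z)^++p(z-1/4)^+$.

Let $C$ and $C'$ be the equilibrium contracts of $\mathsf S$ and $\mathsf A'$. Let $N$ be the expected number of uses at positive cost by $\mathsf A$ under $C$, and let $N'$ be the same for $\mathsf A'$ under $C'$. Write $V_{\mathsf A}(C)$ for the subjective value of $C$ to $\mathsf A$, and similarly for the others.

A rational agent does at least as well as she would by copying another type's strategy. Also, $C$ is optimal for $\mathsf A$, since it is optimal for $\mathsf S$. Therefore
$$V_{\mathsf A}(C)+\frac N8\le V_{\mathsf A'}(C)\le V_{\mathsf A'}(C')\le V_{\mathsf A}(C')+\frac{N'}8\le V_{\mathsf A}(C)+\frac{N'}8.\tag{6}$$
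In particular, $N\le N'$.

Call an offer under $C$ *strong* if its effective reward is at least $1/4$. This depends only on the history, and is the same for $\mathsf S$ and $\mathsf A$. At an offer that is not strong, the two types attend with the same probability, and only at cost $0$.

For (ii), take $\omega=0$ and $p=1$. Type $\mathsf A'$ generates welfare $-N'/8$, which is her utility plus the revenue. By (6),
$$V_{\mathsf S}(C)=V_{\mathsf A}(C)\le V_{\mathsf A'}(C')\le\Gamma.$$
A sophisticated agent's subjective value is her actual expected utility, which proves the first claim. Under VP and ND, the welfare $-N'/8$ is non-negative, so $N=N'=0$. Along the path of no-shows there is then almost surely no strong offer, and $\mathsf S$ never attends.

For (i), take $\omega=1/2$ and $p=1/(4\sqrt T)$, and suppose that $R<\sqrt T/200$. The regret of $\mathsf A'$ is at least $N'/8$, so $N\le8R$. Let $Y$ be the number of strong offers under $C$. Then
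$$\mathbb E_{\mathsf A}[Y]=N/p\le0.16\,T.$$
At a strong offer, $\mathsf A$ attends with probability $1/2+p$, and $\mathsf S$ with a probability in $[1/2,1/2+p]$. The Kullback–Leibler divergence of the first choice from the second is at most $16p^2/3$.

By the chain rule, the divergence of the law of the whole history under $\mathsf A$ from its law under $\mathsf S$ is at most $16pN/3\le4/75$. By Pinsker's inequality, their total variation distance is below $1/6$. Hence $\mathbb E_{\mathsf S}[Y]\le T/3$. Type $\mathsf S$ loses at least $9p/64$ in each round without a strong offer, so
$$R\ge\frac{2T}3\cdot\frac{9p}{64}>\frac{\sqrt T}{200},$$
a contradiction.

For (iii), take a naive agent with $w=1$ and $g(c)=2c$. Her cost is $3/4$ with probability $1/4$ and $5/4$ otherwise, so $G=1/16$. She has the same report and subjective value as the rational agent with these costs. That value is at most $T/16+\Gamma$.

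An offer to her yields welfare $1/16$ if its effective reward lies in $[1/2,3/2)$, and at most $0$ otherwise. The expected number of offers in this range is therefore at least $T-16R$.

Let $H^{\mathrm{act}}\le H$ be given by (1) with $g$ in place of $\tilde g$. At an offer with effective reward $z$, her value from use plus her subjective continuation value has actual mean $V^0+H^{\mathrm{act}}(z)$, whereas she forecast $V^0+H(z)$. Summing over rounds, her actual expected utility is her initial subjective value minus the expected sum of $H(z)-H^{\mathrm{act}}(z)$ over her offers.

For $z\in[1/2,3/2)$, this difference is $\frac34(z-\frac14)\ge\frac3{16}$. Her utility is thus at most $T/16+\Gamma-\frac3{16}(T-16R)$, as claimed. ∎

Theorems 1 and 2 together show how much a small subsidy can do. With VP and no deficit, the agent of Example 3 generates no welfare. With a deficit of $o(T)$, she generates $9T/64-o(T)$. All but $o(T)$ of this gain must go to the planner.

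Part (ii) has the same proof for $d\equiv1/2$, with a cost of $3/4$ plus an exponential variable of mean $1/2$. For $T=1$ this is an agent of the two-period model. So no two-period mechanism of [16] with a DSE, VP and ND guarantees a positive fraction of the first best, once rational agents with no use for the resource are admitted. Their assumption (A1) excludes such agents.

## 5 Conclusion

For fixed types with bounded benefits and monotone bias, a planner who observes only initial reports and attendance can approach the first best in dominant strategies. It needs no knowledge of any agent's cost distribution, bias or naivete beyond a common bound. In the worst case this requires a small subsidy, and it leaves some naive agents worse off than they expected.

The optimal regret for one agent lies between $\sqrt T$ and $T^{5/6}\log^2T$, and we have not determined it. It also remains open whether the first best can be approached when agents learn about their own bias during the season, or when unused resources can be reassigned within a round.
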